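# PAC Learning of Homogeneous Halfspaces at the Exact Malicious Noise Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under malicious noise of rate $\eta$, no learner for halfspaces can guarantee error below $\frac{\eta}{2(1-\eta)}$. Polynomial-time algorithms for log-concave distributions have matched this limit up to a constant factor. We show that the limit itself is attainable. For every fixed $\rho>0$, we learn homogeneous halfspaces in $\mathbb R^d$ to error $\frac{\eta}{2(1-\eta)}+\epsilon$ in time polynomial in $d$ and $1/\epsilon$. The guarantee holds for every unknown isotropic log-concave distribution and every unknown $\eta\le\frac12-\rho$. The hypothesis is randomized, the degree of the polynomial depends on $\rho$, and the analysis uses the recently proved Kannan–Lovász–Simonovits (KLS) theorem. The algorithm also works for nearly isotropic distributions. On that class homogeneity is essential: for affine halfspaces, the same guarantee has statistical query complexity $d^{(1/\epsilon)^{\Omega(1)}}$ once $d\ge\epsilon^{-10}$.

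## 1 INTRODUCTION

This paper is about how much malicious noise an efficient learner of halfspaces can withstand. Let $D$ be a distribution on $\mathbb R^d$, where $d\ge3$. For a unit vector $w$, write $h_w(x)=\operatorname{sign}(w\cdot x)$.

**Definition 1** (Malicious noise; Valiant, 1985). Each sample is independently *clean* with probability $1-\eta$. Clean samples are independent pairs $(x,h_{w^*}(x))$ with $x\sim D$. An unbounded adversary, who may see all the clean samples, chooses the others.

A hypothesis is a function $h:\mathbb R^d\to[-1,1]$. It predicts $+1$ with probability $(1+h(x))/2$, so its error is $\mathrm{err}(h)=\frac12\mathbb E_D[1-h\,h_{w^*}]$.

For isotropic log-concave $D$, Awasthi et al. (2017) obtained error $O(\eta)+\epsilon$ in polynomial time, improving on Klivans et al. (2009a). Shen (2021) made the sample size nearly optimal. Shen (2023) then asked whether optimal noise tolerance and optimal running time can be had together, and obtained error $O(\eta)+\epsilon$ in nearly linear time. These results are optimal up to a large constant, and they apply only when $\eta$ is below a small constant.

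With unlimited computation, every $\eta<1/2$ can be handled, and the optimal error is exactly

$$\bar\eta:=\frac{\eta}{2(1-\eta)}$$

(Cesa-Bianchi et al., 1999; Blanc, 2026). Experience with label noise suggests that exact optimality should be expensive. Even for Gaussian $D$, agnostic learning to within $\epsilon$ of the optimum has statistical query (SQ) complexity $d^{\Omega(1/\epsilon^2)}$ (Diakonikolas et al., 2021c). This leads to the following question.

> *Can the exact information-theoretic limit for malicious noise be reached in time polynomial in both $d$ and $1/\epsilon$?*

### 1.1 Warmup: The Information-Theoretic Limit

The classical argument of Kearns and Li (1993) and Cesa-Bianchi et al. (1999) applies to every distribution considered here.

**Proposition 2.** *Let $D$ have a density and let $0<\eta<1/2$. Even if $D$ and $\eta$ are known, no learner has error below $\bar\eta$ with probability above $1/2$ for every target and adversary.*

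The hard instance uses two halfspaces whose disagreement region, a *wedge*, has mass $2\bar\eta$. The adversary fills the wedge with wrong labels. In terms of a target error $\epsilon$, the limiting noise rate is therefore $2\epsilon/(1+2\epsilon)$. The more familiar threshold $\epsilon/(1+\epsilon)$ concerns deterministic hypotheses and worst-case distributions.

Blanc (2026) attains $\bar\eta+\epsilon$ using an oracle for empirical risk minimization. Implementing that oracle to accuracy $\epsilon$ is an agnostic learning problem, which is the obstacle just described.

### 1.2 Main Results

Call $D$ *nearly isotropic* if $\|\mathbb E_Dx\|\le1/100$ and $\frac12I\preceq\mathrm{Cov}(D)\preceq2I$.

**Theorem 3** (Main result). *For every $\rho\in(0,1/2)$ there are a constant $C_\rho$ and an algorithm with the following property. Let $D$ be any nearly isotropic log-concave distribution, let $w^*$ be any unit vector, and let $\eta\le\frac12-\rho$. Neither $D$ nor $\eta$ is given. On input $\epsilon,\delta\in(0,1/2)$, the algorithm uses $(d\log(1/\delta)/\epsilon)^{C_\rho}$ samples and time. With probability at least $1-\delta$, it returns a hypothesis $h$, evaluable in the same time, with*

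$$\mathrm{err}(h)\le\frac{\eta}{2(1-\eta)}+\epsilon .$$

For SQ algorithms, this cannot be extended to halfspaces with a bias term. In the SQ model the adversary fixes a distribution of corrupted samples. The learner receives expectations of $[-1,1]$-valued functions under the resulting mixture, up to an additive tolerance.

**Theorem 4** (Affine halfspaces). *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-10}$. Put $m=\lfloor c\epsilon^{-1/21}\rfloor$. Suppose an SQ algorithm learns affine halfspaces to error $\bar\eta+\epsilon$ with probability $3/4$, under malicious noise of rate $\eta$ and every nearly isotropic log-concave distribution. Then it makes more than $d^m$ queries or uses tolerance below $d^{-m/5}$.*

**Table 1: Guarantees for homogeneous halfspaces.** The result of Klivans et al. (2026) holds for the stronger nasty noise. It also covers other distributions, given clean unlabeled samples.

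| Work | Error | Running time | Distribution |
|---|---|---|---|
| Awasthi et al. (2017) | $O(\eta)+\epsilon$ | $\mathrm{poly}(d/\epsilon)$ | isotropic log-concave |
| Shen (2023) | $O(\eta)+\epsilon$ | $\tilde O(d^2/\epsilon)$ | isotropic log-concave |
| Klivans et al. (2026) | $\eta+\epsilon$ | $d^{\tilde O(1/\epsilon^2)}$ | Gaussian |
| Blanc (2026) | $\bar\eta+\epsilon$ | uses an NP-hard oracle | arbitrary |
| **Theorem 3**, $\eta\le\frac12-\rho$ | $\bar\eta+\epsilon$ | $(d/\epsilon)^{C_\rho}$ | nearly isotropic log-concave |

**Remark 5.** The exponent $C_\rho$ comes from a compactness argument and is very large. Theorem 3 settles polynomial-time learnability at the limit. It does not give nearly linear time.

### 1.3 Related Works

Our starting point is the linear loss and Frank–Wolfe iteration of Blanc (2026). Localization and soft outlier removal come from Awasthi et al. (2017), and outlier removal with polynomial features from Diakonikolas et al. (2018). Daniely (2015) combined localization with polynomial approximation to obtain an agnostic approximation scheme on the sphere. Its exponent grows as the approximation factor tends to one. Constant-factor agnostic learning of affine halfspaces under log-concave distributions is studied by Diakonikolas et al. (2026) and Zheng (2026).

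Our search routine replaces directions that low-degree moments cannot see by independent noise. Diakonikolas et al. (2021b) do this in the Gaussian case. Our polynomial features are a variant of the adjusted polynomials of Liu and Li (2022), and the recursive use of the Poincaré inequality goes back to Kothari et al. (2018). We estimate the features by list-decodable mean estimation (Charikar et al., 2017; Diakonikolas et al., 2021a).

The KLS theorem is taken from Bizeul et al. (2026), who build on a criterion of Song and Zhang. It enters only through Lemma 15. Lemma 9 is in the spirit of the rigidity theorem of Friedgut et al. (2002). Theorem 4 uses the hidden-direction method of Diakonikolas et al. (2017).

### 1.4 Roadmap

Section 2 presents the algorithm. Section 3 states its supporting lemmas and derives Theorem 3. Section 4 lists open questions. The appendices contain the remaining proofs and the order in which constants are chosen.

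### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|f\|_\mu$ for the $L^2(\mu)$ norm, and $|\mu|$ for the mass of a measure. The empirical distribution of the $n$ samples is $P$. Its restriction to the clean samples, not renormalized, is $P_{\rm C}$. The uniform distribution on the clean instances is $\hat D$.

Unnumbered constants $c,C>0$ may change from line to line. They are absolute in Appendices A.3 and B, and may depend on $\eta$ in Appendix A.7. Elsewhere they may depend on $\rho$. Running times count operations on real numbers, with singular value decomposition as a polynomial-time primitive. Finite objects depending only on $\rho$ are built into the algorithm.

## 2 MAIN ALGORITHMS

We never solve agnostic learning to high accuracy. Instead, we show that whenever a constant-accuracy search is inadequate, the adversary has wasted enough of its budget to cover the loss.

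### 2.1 Frank–Wolfe with Slack

Let $A$ be a large absolute constant. A real random variable $Z$ is *admissible* if its density is at most $Ae^{-|z|/A}$ and it takes each sign with probability at least $1/A$. A *soft halfspace* with unit *center* $u$ and *width* $r\in(0,\infty]$ is a function

$$\phi(x)=\mathbb E_Z\operatorname{sign}(u\cdot x+rZ),\qquad Z\text{ admissible}.$$

Infinite width gives a constant function. We say that $\phi$ is *$t$-close* to $w$ if $\|u-w\|\le t$ and $r\le t$. A *mixture* is a finite convex combination of soft halfspaces, called its components.

The output will be $g\circ f$, where $f$ is a mixture and

$$g(t)=\frac{t}{1+t^2}+\frac{t}{1+|t|}.$$

On $[-1,1]$ this function is odd, with $|g|\le1$ and $\frac14\le g'\le2$. Define

$$L_f(\phi)=\mathbb E_P\big[(2-y\,g(f(x)))(1+y\,\phi(x))\big]-2,\qquad V(f)=2\int(2-y\,g(f(x)))\,dP_{\rm C}-2 .$$

The learner cannot compute $V(f)$. Up to sampling error, it equals $4(1-\eta)(\mathrm{err}(g\circ f)-\bar\eta)$, so our goal is to make it small.

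The *slack* of $f$ is the computable quantity

$$S(f)=\mathbb E_P\big[\mathrm{dist}(yf(x),\{0,1\})^2\big].$$

For $t\in[-1,1]$,

$$g(t)(1+t)-2t=\frac{t^2(1-t)}{1+t^2}+\frac{t(t-|t|)}{1+|t|}\ge\frac{t^2(1-t)}2\ge\frac14\mathrm{dist}(t,\{0,1\})^2 .$$

Taking $t=yf(x)$ gives

$$L_f(f)\le-S(f)/4. \tag{1}$$

Progress is measured by $\Psi(f)=\mathbb E_P\big[2yf(x)-\int_0^{f(x)}g\big]$, which lies in $[-3,3]$. The bounds on $g'$ give, for $\lambda\in[0,1]$,

$$\Psi((1-\lambda)f+\lambda\phi)\ge\Psi(f)+\lambda\big(L_f(\phi)-L_f(f)\big)-4\lambda^2, \tag{2}$$

$$\Psi\big(\tfrac{f+f'}2\big)\ge\tfrac12\big(\Psi(f)+\Psi(f')\big)+\tfrac1{32}\|f-f'\|_P^2. \tag{3}$$

### 2.2 SEARCH: Matching the Clean Value

The next theorem supplies the Frank–Wolfe directions. Typical samples are defined in Section 3.

**Theorem 6** (SEARCH). *Let $D$ be nearly isotropic and log-concave. For each accuracy $\gamma\in(0,1)$ there are constants $\theta_0>0$, $m$ and $C_\gamma$, and two procedures, with the following properties on any $(m,\tau)$-typical sample with $\tau\le(\epsilon/d)^{C_\gamma}$. Both run in polynomial time for fixed $\gamma$.*

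1. *Global search. Given a mixture $f$, it returns a soft halfspace $\phi$ with $L_f(\phi)\ge V(f)-\gamma$.*
2. *Local search. Given $f$, a unit vector $u_0$ and a radius $\theta\in[\epsilon,\theta_0]$, it returns a soft halfspace $\phi$ that is $4\theta$-close to $u_0$. If $\|w^*-u_0\|\le\theta$, then $L_f(\phi)\ge V(f)-\gamma\theta$.*

When global search finds no ascent direction, (1) shows that $V(f)$ is at most about $\gamma-S(f)/4$. This finishes the job unless the slack is small.

### 2.3 Frames, Queries and Credit

We will show that a mixture with small slack resembles the hard instance of Proposition 2. The constants $C_1,C_2,\dots$ below depend only on $\rho$.

**Definition 7** (Frame). A *$\Delta$-frame* of a mixture $f$ is a pair $w_1,w_2$ of centers of its components, possibly equal, such that:

- $\|w_1+w_2\|\ge1/C_1$;
- the weights of the components can be split as $f=0.45f_1+0.45f_2+0.1f_3$, where the $f_i$ are mixtures and, for $i=1,2$, every component of $f_i$ is $C_1\Delta$-close to $w_i$.

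A frame can be found by trying all pairs of centers. The two groups of close components must each have weight at least $0.45$, and their union must have weight at least $0.9$.

Given a frame, write $w_2=\cos\varphi\,w_1+\sin\varphi\,e$, where $e\perp w_1$ is a unit vector and $0\le\varphi\le\pi-c$. Its *arc* consists of the vectors $u_\alpha=\cos\alpha\,w_1+\sin\alpha\,e$ with $\alpha\in[0,\varphi]$. The *depth* of $u_\alpha$ is $\mathrm{dep}(\alpha)=\min(\alpha,\varphi-\alpha)$.

Let $\Pi$ be the projection onto $\mathrm{span}(w_1,e)$. Put $\vartheta(x)=\min_i|w_i\cdot x|/\|\Pi x\|$, with $\vartheta(x)=0$ if $\Pi x=0$. For $a\in\{1,\frac12,\frac14,\dots\}$, set

$$p_a=P\big(yf(x)\le-\tfrac12,\ \ a/C_2\le\vartheta(x)\le C_2a\big),\qquad\theta_a=C_3\sqrt{a\,p_a}.$$

Each sample is counted for boundedly many $a$, so

$$p_a\le4S(f),\qquad\textstyle\sum_ap_a\le C\,S(f). \tag{4}$$

The *queries* of the frame are the following pairs $(u,\theta)$:

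- $u$ in an $\epsilon$-net of the arc, with $\theta=C_5\Delta$;
- for each dyadic $a\ge C_4\Delta$, $u$ in an $\epsilon$-net of $\{u_\alpha:a\le\mathrm{dep}(\alpha)<2a\}$, with $\theta=\theta_a+C_5\Delta$.

Local search may lose $\gamma\theta$, so we give its output a *credit* of $\gamma\theta$ in the Frank–Wolfe objective.

To see why the credit is affordable, consider a target at depth $a$ and at distance $\theta$ from the arc. It disagrees with both $w_1$ and $w_2$ on a set of mass about $\theta^2/a$ near the apex of their wedge. Placing weight $\lambda$ at depth $a$ changes the mixture by about $\lambda^2a$ in squared norm. The credit awarded is $\gamma\lambda\theta\le\gamma(\lambda^2a+\theta^2/a)$. Parallel affine halfspaces have no apex, and the proof of Theorem 4 exploits this.

**Algorithm 1** Main Algorithm

```
Require: sample P, accuracy ε, constants γ and Δ0 (Appendix C); ξ = ε/1000.
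1  f ← any soft halfspace.
2  While global search at f, with accuracy Δ0/4, returns φ with
   L_f(φ) > L_f(f) + ξ:
       f ← (1 − ξ/8) f + (ξ/8) φ.
3  Δ ← S(f) + ε.  If Δ > Δ0, return g∘f.
4  Find a Δ-frame of f and form its queries.
5  (f′, b) ← (f, 0).
6  While, for some query (u, θ), local search at f′, with accuracy γ,
   returns φ with L_f′(φ) + γθ > L_f′(f′) + b + ξ:
       (f′, b) ← (1 − ξ/8)(f′, b) + (ξ/8)(φ, γθ).
7  If Ψ((f + f′)/2) ≥ Ψ(f) + ξ, set f ← (f + f′)/2 and go to Step 2.
8  Return g∘f′.
```

## 3 PERFORMANCE GUARANTEES

Throughout, $D$ is nearly isotropic and log-concave. A sample is *$(m,\tau)$-typical* if it satisfies the following three conditions. In the last two, $K$ ranges over intersections of at most six affine halfspaces.

- **(T1)** $|P_{\rm C}|\ge\max(1/2,\,1-\eta-\tau)$.
- **(T2)** $|(\mathbb E_{\hat D}-\mathbb E_D)[1_K\,H(f,f')]|\le\tau$ for all mixtures $f,f'$ and all $10$-Lipschitz $H:[-1,1]^2\to[-10,10]$.
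- **(T3)** $|(\mathbb E_{\hat D}-\mathbb E_D)[1_K\,q]|\le\tau$ for all monomials $q$ of degree at most $2m$.

**Lemma 8.** *If $\tau\le\rho$, a sample of size $(d\log(1/\delta)/\tau)^{O(m)}$ is $(m,\tau)$-typical with probability at least $1-\delta$.*

Fix a typical sample with $\tau\le\epsilon^2/100$. We have $V(f)=2|P_{\rm C}|(1+2\widehat{\mathrm{err}})-2$, where $\widehat{\mathrm{err}}$ is the error of $g\circ f$ under $\hat D$. So (T1) and (T2) give $V(f)\ge4(1-\eta)\,\mathrm{err}(g\circ f)-2\eta-10\tau$, and hence

$$\mathrm{err}(g\circ f)\le\bar\eta+\max(V(f),0)+5\tau. \tag{5}$$

With $\Delta=S(f)+\epsilon$, they also give

$$\mathbb E_D\,\mathrm{dist}(f,\{-1,0,1\})^2\le2\Delta,\qquad\|f-f'\|_D^2\le2\|f-f'\|_P^2+\tau. \tag{6}$$

The next three lemmas say that a frame exists, that one of its queries contains the target, and that the total credit is small.

**Lemma 9** (Rigidity). *Let $\Delta>0$ be sufficiently small in terms of $\rho$. Suppose a mixture $f$ satisfies $\mathbb E_D|f|\ge\rho/2$ and $\mathbb E_D\,\mathrm{dist}(f,\{-1,0,1\})^2\le2\Delta$. Then $f$ has a $\Delta$-frame.*

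**Lemma 10** (Coverage). *Let $\Delta=S(f)+\epsilon$. Every $\Delta$-frame of $f$ has a query $(u,\theta)$ with $\|w^*-u\|\le\theta$.*

**Lemma 11** (Credit). *Throughout Step 6, $b\le C_6\gamma\,(\Delta+\|f-f'\|_P^2)$, where $C_6$ does not depend on $\gamma$ or $\Delta_0$.*

*Proof of Theorem 3.* Choose parameters as in Appendix C, so that $C_6\gamma=1/1000$. Condition on a typical sample.

*Running time.* By (2), each pass of Step 2 raises $\Psi(f)$ by at least $\xi^2/16$. Each pass of Step 6 raises $\Psi(f')+b$ by at least the same amount. Each restart in Step 7 raises $\Psi(f)$ by at least $\xi$. These quantities are bounded, so there are $O(\epsilon^{-3})$ passes in total, and every mixture has $O(\epsilon^{-3})$ components. Each pass takes polynomial time.

*Return in Step 3.* When Step 2 ends, Theorem 6 and (1) give

$$V(f)\le-S(f)/4+\xi+\Delta_0/4. \tag{7}$$

If $\Delta>\Delta_0$, the right side is at most $\epsilon/4+\xi$, and (5) gives the required error.

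*Step 4 succeeds.* Suppose $\Delta\le\Delta_0$. Then (7) gives $V(f)\le\Delta_0$. Since $\bar\eta\le\frac12-\rho$, inequality (5) yields $\mathrm{err}(g\circ f)\le\frac12-\frac\rho2$. As $|g(t)|\le2|t|$, we get $\mathbb E_D|f|\ge\rho/2$. By (6) and Lemma 9, a frame exists. By (4), all query radii lie in $[\epsilon,C\sqrt{\Delta_0}]\subseteq[\epsilon,\theta_0]$.

*Return in Step 8.* Put $E=\|f-f'\|_P^2$. Step 6 ensures $\Psi(f')+b\ge\Psi(f)$. The test in Step 7 failed, so (3) gives $E\le32\xi+16b$. Lemma 11 gives $b\le(\Delta+E)/1000$, and $\xi\le\Delta/1000$. Together these imply $E\le\Delta/20$ and $b+\xi\le\Delta/400$.

The function $\sqrt S$ is $1$-Lipschitz in $\|\cdot\|_P$, so

$$S(f')\ge S(f)/2-E\ge0.45\Delta-\epsilon/2 .$$

Let $\phi$ be the last answer of local search to the query $(u,\theta)$ of Lemma 10. Theorem 6, the stopping rule of Step 6 and (1) give

$$V(f')\le L_{f'}(\phi)+\gamma\theta\le L_{f'}(f')+b+\xi\le-\frac{S(f')}4+\frac\Delta{400}\le\frac\epsilon8 .$$

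Applying (5) to $f'$ completes the proof. □

## 4 CONCLUSION AND OPEN QUESTIONS

For homogeneous halfspaces under nearly isotropic log-concave distributions, polynomial-time learners reach the optimal error at every malicious noise rate bounded away from $1/2$. For affine halfspaces, SQ learners do not.

Two questions remain. Can the exact limit be reached in nearly linear time for all isotropic log-concave distributions, at least for small $\eta$? And does Theorem 4 hold under exact isotropy? Our construction uses the fact that the mean of $D$ is known only approximately.

## A OMITTED PROOFS

### A.1 Proof of Proposition 2

By continuity, there are $w,w'$ whose disagreement region $W$ has mass $\eta/(1-\eta)<1$. The adversary draws $x$ from $D$ conditioned on $W$ and gives it the wrong label. The sample then has the same law for both targets. The errors of any hypothesis against $w$ and $w'$ sum to at least $D(W)=2\bar\eta$. □

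### A.2 Proof of Lemma 8

Condition (T1) follows from Hoeffding's inequality. Given which samples are clean, the clean instances are i.i.d.

For (T2), note that a mixture is the expectation of a random affine halfspace. By sampling, it is within $\tau/100$ in $L^1(D+\hat D)$ of an average of $N=O(\tau^{-2})$ affine halfspaces. Two such averages split $K$ into at most $(N+1)^2$ level sets. These sets belong to a class of VC dimension $O(dN\log N)$. Uniform convergence to accuracy $c\tau/N^2$ on that class gives (T2).

For (T3), Lemma 14 shows that, with probability $1-\delta/4$, all coordinates of all clean instances are at most $\Gamma=O(m\log(nd/(\delta\tau)))$ in absolute value. Restricting a monomial to this cube changes its integral over any set by at most $\tau/2$. The restricted monomial is bounded by $\Gamma^{2m}$. Apply the VC inequality over $K$ and a union bound over the monomials. □

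### A.3 Analysis of SEARCH

We first prove a statement about two real variables. If a hidden coordinate $z$ looks independent of the visible data, then replacing it by fresh noise classifies about as much mass correctly as there is clean mass.

**Lemma 12** (Decoupling). *Fix $C_0,K_1\ge1$ and $\gamma'\in(0,1)$. The following holds for all sufficiently large $m$. Let $r\in[\gamma',1]$, and let $Q'_{\rm C}\le Q'$ be finite measures on triples $(\sigma,z,y)\in\mathbb R^2\times\{\pm1\}$. Assume:*

1. *$\int(\sigma^{2j}+z^{2j})\,dQ'\le(K_1^{j+1}j!)^2$ for $0\le j\le m$.*
2. *For $1\le j\le m$ there is a monic polynomial $a_j$ of degree $j$, with coefficients bounded by $K_1^jj!$, such that $|\int\sigma^i1_{y=\pm1}\,a_j(z)\,dQ'|\le1/m$ for $0\le i\le m$ and both signs.*
3. *$y(\sigma+rz)\ge0$ holds $Q'_{\rm C}$-almost everywhere.*
4. *The $z$-marginal $\mu$ of $Q'_{\rm C}$ has mass in $[\frac12,3]$ and gives each sign mass at least $1/C_0$. For every interval $I$, $\mu(I)\le\int_IC_0e^{-|z|/C_0}dz+1/m$.*

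*Then some $Z$, admissible with constant $3C_0$, satisfies*

$$\int\big(1+y\,\mathbb E_Z\operatorname{sign}(\sigma+rZ)\big)\,dQ'\ge2|Q'_{\rm C}|-\gamma' .$$

*Proof.* Suppose there are counterexamples with $m\to\infty$. By condition 1 they are tight. Pass to a subsequence along which both measures converge weakly, and along which $r$ and each $a_j$ converge. All moments converge, by uniform integrability. We use the same letters for the limits. They satisfy all four conditions for all $i,j$, with $1/m$ replaced by $0$.

Let $\bar Q$ be the $(\sigma,y)$-marginal of $Q'$, and let $\zeta$ be its $z$-marginal, normalized to mass one. Expand $z^j$ in the basis $1,a_1,a_2,\dots$, and let $m_j$ be the coefficient of $1$. Condition 2 gives

$$\int\sigma^i1_{y=\pm1}\,z^j\,dQ'=m_j\int\sigma^i1_{y=\pm1}\,d\bar Q .$$

Taking $i=0$ shows that $m_j=\int z^jd\zeta$. So $Q'$ and $\bar Q\otimes\zeta$ have the same moments on each label. Both have a finite exponential moment by condition 1, and therefore $Q'=\bar Q\otimes\zeta$.

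Put $J(z)=\bar Q\big(y(\sigma+rz)\ge0\big)$. Condition 3 and $Q'_{\rm C}\le Q'$ show that $p=d\mu/d\zeta$ exists and satisfies $p\le J$. Let $Z\sim\mu/|\mu|$, which is admissible by condition 4. By Cauchy–Schwarz,

$$\mathbb E\,J(Z)=\frac1{|\mu|}\int Jp\,d\zeta\ge\frac1{|\mu|}\int p^2\,d\zeta\ge|\mu|=|Q'_{\rm C}| .$$

Since $Z$ has no atoms, $2\,\mathbb E J(Z)$ is the integral in the statement, evaluated at the limit. Its integrand is bounded and continuous in $(\sigma,r)$. So this $Z$ works for all late members of the subsequence, a contradiction. □

*Proof of Theorem 6.* Both procedures list polynomially many candidates and return the one with the largest $L_f$. It is therefore enough to show that one candidate is good. Put $R=C/\gamma$, $\gamma'=c\gamma/R$, $M=6e^R$ and $\theta_0=c/R$.

**Step 0: localization.** For global search, set $s=0$, $\omega=w^*$ and $X=\mathbb R^d$. For local search, write $w^*\propto u_0+2\theta\omega$ with $\omega\perp u_0$ and $\|\omega\|\le1$. Set $s=u_0\cdot x/(2\theta)$ and $X=\{|s|\le R\}$. In both cases the clean label is $\operatorname{sign}(s+\omega\cdot x)$.

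Every candidate will have the form

$$\phi(x)=\mathbb E_Z\operatorname{sign}(s+u\cdot x+rZ),\qquad\|u\|\le2,\quad\gamma'\le r\le1 .$$

In the local case we also require $u\perp u_0$, so $\phi$ is $4\theta$-close to $u_0$.

Let $q=(2-yg(f))P$, with clean part $q_{\rm C}$. The weights $2-yg(f)$ lie in $[1,3]$, and

$$L_f(\phi)-V(f)=\int(1+y\phi)\,dq-2|q_{\rm C}| .$$

The integrand is nonnegative. So the contribution of $X^c$ to the right side is at least $-3\,\mathbb E_{\hat D}[1_{X^c}|\phi-h_{w^*}|]$.

On $X^c$, the sign of $s+u\cdot x+rZ$ can differ from that of $s$ only if $R<|s|\le|u\cdot x|+|Z|$. By Lemma 14, this event has probability at most

$$C\theta\int\mathbb E(2|t|+|Z|-R)_+\,e^{-c|t|}\,dt\le C\theta/R .$$

The same bound holds for the clean label. By (T2), the loss on $X^c$ is at most $\gamma\theta/2$.

Let $\nu$ and $\hat\nu$ be $D$ and $\hat D$ conditioned on $X$. In the local case, Lemma 14 gives $cR\theta\le D(X)\le CR\theta$. It also shows that, for a unit vector $v$ (orthogonal to $u_0$ in the local case), the law of $v\cdot x$ under $\nu$ has density at most $Ce^{-c|z|}$ and gives each sign probability at least $c$. In particular, $\nu$ is log-concave with covariance at most $CI$.

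Put $Q=q|_X/P_{\rm C}(X)$; the algorithm tries all $n$ possible values of the denominator. The clean part of $Q$ satisfies $\hat\nu\le Q_{\rm C}\le3\hat\nu$. By the choice of $\gamma'$, it suffices to find a candidate with

$$\int(1+y\phi)\,dQ\ge2|Q_{\rm C}|-C\gamma'. \tag{8}$$

If $|Q|>M$, take $u=0$, $r=1$ and $Z$ standard Laplace. Then $1+y\phi\ge e^{-R}$ on $X$, and (8) holds. From now on assume $|Q|\le M$. Then at least a $1/M$ fraction of the samples in $X$ are clean.

**Step 1: polynomial features.** For symmetric tensors $E_j$ of order $j$, with $E_0=1$, define

$$A_j(x)=\sum_{k=0}^j\binom jk\mathrm{Sym}\big(E_{j-k}\otimes x^{\otimes k}\big).$$

If $T$ is symmetric with slices $T_1,\dots,T_d$, then $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. We compute at most $n^m$ sequences $(E_1,\dots,E_m)$, one of which satisfies

$$\|\langle T,A_j\rangle\|_{\hat\nu}\le K^jj!\,\|T\|\qquad\text{for all }T\text{ and }0\le j\le m, \tag{9}$$

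where $K=CM$. We also maintain $\|E_j\|\le d^{O(1)}$, with an exponent depending on $m$ and $\gamma$. By (T3) and the smallness of $\tau$, this lets us transfer the second-moment and variance bounds below between $\nu$ and $\hat\nu$, losing a factor of two.

Suppose (9) holds for $j-1$. The vector $A_j(x)-E_j$ depends only on $E_0,\dots,E_{j-1}$. By the derivative formula and Lemma 15, its covariance under $\nu$, and hence under $\hat\nu$, is at most $C(K^{j-1}j!)^2I$.

Apply Lemma 17 to these vectors, for all samples in $X$, and let $-E_j$ range over the output list. One choice has $\|\mathbb E_{\hat\nu}A_j\|\le CMK^{j-1}j!$. This proves (9) for $j$ and preserves the bound on $\|E_j\|$. We continue along this branch.

**Step 2: soft outlier removal.** Let $\Phi(x)$ be the concatenation of the vectors $A_j(x)/((2K)^jj!)$ for $0\le j\le m$. By (9) and Cauchy–Schwarz, $\int\Phi\Phi^\top dQ_{\rm C}\preceq4I$.

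Put $\lambda=\gamma'/M$. Find a feasible point of the following semidefinite program whose value is within $\gamma'$ of the optimum:

$$\text{maximize }|Q'|\quad\text{subject to}\quad0\le Q'\le Q,\qquad\int\Phi\Phi^\top dQ'\preceq\frac4\lambda I .$$

The measure equal to $Q$ on clean samples and to $(1-\lambda)Q'$ on the others is feasible. Comparing masses shows that the clean part of $Q'$ satisfies

$$|Q'_{\rm C}|\ge|Q_{\rm C}|-2\gamma'. \tag{10}$$

Next we bound the moments of $Q'$. Fix a unit vector $v$. Put $z=v\cdot x$, $a_j(z)=\langle A_j(x),v^{\otimes j}\rangle$ and $N(t)=\sum_j\langle E_j,v^{\otimes j}\rangle t^j/j!$. Modulo $t^{m+1}$,

$$\sum_ja_j(z)\,t^j/j!=N(t)\,e^{tz}. \tag{11}$$

Call a series *tame* if its constant term is $1$ and its $j$th coefficient is bounded by $K'^j$, with $K'$ depending only on $\gamma$. Products and reciprocals of tame series are tame.

Average (11) under $\hat\nu$. The left side is tame by (9), and $\mathbb E_{\hat\nu}e^{tz}$ is tame by (T3). Hence $N$ and $1/N$ are tame. This bounds the coefficients of $a_j$ by $K'^jj!$.

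Now divide (11) by $N(t)$ and use $\|a_k\|_{Q'}\le2\lambda^{-1/2}(2K)^kk!$. This gives

$$\|(v\cdot x)^j\|_{Q'}\le K''^{\,j+1}j!\qquad(0\le j\le m), \tag{12}$$

where $K''$ depends on $\gamma$ but not on $m$.

**Step 3: finding the visible directions.** Given $u$ with $\|u\|\le2$, put $\sigma=s+u\cdot x$ and

$$T_{ij}^\pm=\int\sigma^i1_{y=\pm1}\,A_j(x)\,dQ',\qquad0\le i\le m,\quad1\le j\le m .$$

By Cauchy–Schwarz, (12) and the semidefinite constraint, $\|T_{ij}^\pm\|\le H$ for a constant $H=H(m,\gamma)$. Flatten each tensor to a $d\times d^{j-1}$ matrix. In the local case, project its columns onto $u_0^\perp$.

Put $\beta=\gamma'/(mH)$. Build a tree of depth $\lceil\beta^{-2}\rceil$ with root $u=0$. The children of $u$ are the vectors $u\pm\beta e'$ of norm at most $2$, where $e'$ ranges over left singular vectors of these matrices with nonzero singular value. The tree has polynomial size.

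At a node, write $\omega-u=rv$ with $\|v\|=1$. Suppose that $\gamma'<r\le1$ and that $|\langle T_{ij}^\pm,v^{\otimes j}\rangle|>1/m$ for one of the tensors. The squared singular values of its matrix sum to at most $H^2$. So one of its singular vectors has $|e'\cdot v|\ge1/(mH)$, and one child reduces $r^2$ by at least $\beta^2$.

The root has $r\le1$. Hence some node satisfies one of two conditions:

- (a) $r\le\gamma'$;
- (b) $\gamma'<r\le1$, and $|\langle T_{ij}^\pm,v^{\otimes j}\rangle|\le1/m$ for all $i,j$ and both signs.

**Step 4: the candidates.** In case (a), take $\phi=\mathbb E\operatorname{sign}(\sigma+\gamma'Z)$ with $Z$ Laplace. It is $C\gamma'\theta$-close to $w^*$ in the local case and $C\gamma'$-close in the global case. Lemma 16 and (T2) give $\mathbb E_{\hat\nu}|\phi-h_{w^*}|\le C\gamma'$, which implies (8).

In case (b), we apply Lemma 12 with $z=v\cdot x$. Conditions 1 and 2 follow from Step 2, from (b) and from $|s|\le R$, with $K_1$ independent of $m$. Condition 3 holds because $\sigma+rz=s+\omega\cdot x$. Condition 4 holds with an absolute $C_0$, by Step 0, (T2) and (10). Choose $m$ as in Lemma 12 and set $A=4C_0$. Since $Q\ge Q'$, the lemma and (10) give (8) for some admissible $Z$.

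The algorithm does not know $r$ or $Z$. However, the relevant functions $\sigma\mapsto\mathbb E\operatorname{sign}(\sigma+rZ)$ are uniformly Lipschitz and have uniformly exponential tails. So a fixed finite set of them approximates all to within $\gamma'/M$. Because $A>3C_0$, its members can be taken to have piecewise constant densities. We list every member of this set at every node, together with the Laplace candidates. □

### A.4 Proof of Lemma 9

We first show that a jump in a mixture must come from nearly identical components.

**Lemma 13.** *Let $\beta\in(0,\frac1{20}]$, $\kappa>0$, $\omega\in[\frac14,1]$ and $a\in\mathbb R$. Let $\Delta>0$ be sufficiently small in terms of $\beta$ and $\kappa$. Suppose a mixture $f$ satisfies*

$$D(f\ge a+\omega)\ge\kappa,\qquad D(f\le a-\omega)\ge\kappa,\qquad D(|f-a|<\omega)\le\Delta .$$

*Then, for some unit vector $w$, the components that are $O_{\beta,\kappa}(\Delta)$-close to $w$ or to $-w$ have total weight at least $\omega-3\beta$.*

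*Proof.* Write $f(x)=\mathbb E\operatorname{sign}\ell(x)$, where $\ell(x)=u\cdot x+rZ$ for a random component. For $\varsigma>0$, let $f_\varsigma(x)$ be the expectation of $\ell(x)/\varsigma$ clipped to $[-1,1]$. This function is $1/\varsigma$-Lipschitz, and

$$|f(x)-f_\varsigma(x)|\le\Pr\nolimits_\ell(|\ell(x)|\le\varsigma).$$

The right side has mean at most $C\varsigma$ under $D$. So for small $\varsigma$, both $\{f_\varsigma\ge a+\beta\}$ and $\{f_\varsigma\le a-\beta\}$ have measure at least $\kappa/2$. Lemma 15 then gives $D(|f_\varsigma-a|<\beta)\ge c\beta\kappa\varsigma$.

Choose $\varsigma$ so that this lower bound equals $2\Delta$. There is then a set $U$, with $D(U)\ge\Delta$, on which $|f_\varsigma-a|<\beta$ and $|f-a|\ge\omega$. Every $x\in U$ has $\Pr_\ell(|\ell(x)|\le\varsigma)\ge\omega-\beta\ge1/5$.

Call $\ell$ and $\ell'$ *far* if $\min_\pm\|\ell\pm\ell'\|>t$, in the notation of Lemma 16. For independent copies $\ell,\ell'$, that lemma gives

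$$\mathbb E_{x\sim D}\Pr\big(|\ell(x)|\le\varsigma,\ |\ell'(x)|\le\varsigma,\ \ell\text{ and }\ell'\text{ far}\big)\le C\varsigma^2/t .$$

This is at most $\beta\Delta/5$ for a suitable $t=O_{\beta,\kappa}(\Delta)$. Fix $x\in U$ at which the inner probability is at most $\beta/5$. Averaging over $\ell'$ with $|\ell'(x)|\le\varsigma$, we find $\ell_0$ such that $\ell$ is within $t$ of $\pm\ell_0$ with probability at least $\omega-2\beta$.

Given a component of width $r>4At/\beta$, this event has probability at most $4At/r<\beta$, since the density of $Z$ is at most $A$. Discard those components, and let $w$ be the normal of $\ell_0$. □

*Proof of Lemma 9.* By admissibility and Lemma 14, there is an absolute $\kappa_0\in(0,1)$ such that every mixture has mean in $[-1+\kappa_0,1-\kappa_0]$ under $D$. Put $\beta=\kappa_0/1000$. In this proof, *mostly* means outside a set of $D$-measure $O(\Delta)$.

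Mostly, $f$ is within $\beta$ of an integer. Since $\mathbb E_D|f|\ge\rho/2$ and the mean distance of $f$ to an integer is at most $\sqrt{2\Delta}$, we have $D(|f|\ge1-\beta)\ge\rho/4$. Replacing $f$ by $-f$ if necessary, assume

$$D(f\ge1-\beta)\ge\rho/8. \tag{13}$$

The bound on the mean gives $D(f\le\beta)\ge\kappa_0/4$. Apply Lemma 13 with $a=\frac12$ and $\omega=\frac12-\beta$. It yields weight at least $\frac12-4\beta$ that is $O(\Delta)$-close to $w$ or $-w$.

Let $\omega_-$ be the smaller of the weights near $w$ and near $-w$. By Lemma 16, opposite groups cancel, so mostly $f\le1-2\omega_-+\beta$. Then (13) forces $\omega_-\le\beta$. Let $w_1$ be a center in the heavier group. We can write

$$f=(\tfrac12-5\beta)f_1+(\tfrac12+5\beta)\tilde f,$$

where all components of $f_1$ are $O(\Delta)$-close to $w_1$.

We have $|\tilde f-(2f-f_1)|\le20\beta$, and mostly $f_1$ is within $\beta$ of $\pm1$. So mostly $\tilde f$ is within $23\beta$ of an odd integer, which means $|\tilde f|\ge1-23\beta$. By the bound on its mean, it does so with each sign on a set of measure at least $\kappa_0/4$.

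Apply Lemma 13 to $\tilde f$ with $a=0$ and $\omega=1-23\beta$, and repeat the cancellation argument in $f$. This gives a further weight of at least $\frac12(1-26\beta)-\beta\ge0.45$ in $f$ that is $O(\Delta)$-close to a center $w_2$.

It remains to bound $\|w_1+w_2\|$. Let $W=\{h_{w_1}\ne h_{w_2}\}$. For any splitting as in Definition 7, Lemma 16 shows that mostly $|f_i-h_{w_i}|\le0.1$ for $i=1,2$. Hence

$$D\big(W\cap\{|f|>0.2\}\big)\le C\Delta. \tag{14}$$

With (13), this gives $D(W^c)\ge\rho/16$. Lemma 16 gives $D(W^c)\le C\|w_1+w_2\|$. Taking $C_1$ large completes the proof. □

### A.5 Proof of Lemma 10

Let $u_\alpha$ be a point of the arc nearest to $w^*$, and put $\theta_*=\|w^*-u_\alpha\|$. We show that

$$\theta_*\le C\Delta,\qquad\text{or}\qquad\theta_*\le C\Delta+\theta_a\ \text{ for the dyadic }a\text{ with }a\le\mathrm{dep}(\alpha)<2a. \tag{15}$$

This suffices. If $a<C_4\Delta$, then (4) gives $\theta_a\le2C_3\sqrt{C_4}\,\Delta$. Passing to a net costs at most $\epsilon\le\Delta$. So for large $C_5$, some query contains $w^*$.

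To prove (15), we may assume that $\theta_*$ exceeds a large multiple of $\Delta$. By symmetry, assume that $a_*:=\min_i\|w^*-w_i\|$ is attained at $w_1$.

Let $\bar w$ be the projection of $w^*$ onto the convex cone spanned by $w_1,w_2$, and let $t=\|w^*-\bar w\|$. Then $t\le\theta_*\le2t$ and $t\le a_*\le2$. The unit vector $v=(\bar w-w^*)/t$ satisfies $v\cdot w_i\ge0$ and $v\cdot w^*=-t$.

Choose a unit vector $e'\perp w_1,e$ with $w^*\in\mathrm{span}(w_1,e,e')$. Then $|w^*\cdot e|\le a_*$ and $|w^*\cdot e'|\le t$.

*A box on which the frame is wrong.* Let $K$ be the set of $x$ whose projection onto this span is $c_0(v+y_1w_1+y_2e+y_3e')$, where

$$\kappa t\le y_1\le2\kappa t,\qquad\frac t{16a_*}\le y_2\le\frac t{8a_*},\qquad|y_3|\le\frac18 .$$

Here $c_0$ and $\kappa\le1/16$ are small constants. By Lemma 14, $D(K)\ge ct^2/a_*$. On $K$ we have

$$w^*\cdot x\le c_0(-t+3t/8)<0,\qquad w_1\cdot x\ge c_0\kappa t,\qquad w_2\cdot x\ge c_0(y_1\cos\varphi+y_2\sin\varphi)\ge c_0\kappa t/2 .$$

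The last inequality is immediate if $\varphi\le\pi/3$. Otherwise $\sin\varphi\ge c$ and $y_2\ge t/32$, so it holds for small $\kappa$.

Consider a component $\mathbb E\operatorname{sign}(u\cdot x+rZ)$ of $f_i$, where $i\in\{1,2\}$. Lemma 14, applied in dimension at most four, gives

$$\mathbb E\big[\,|(u-w_i)\cdot x|+r|Z|\ \big|\ x\in K\big]\le C\Delta .$$

By Markov's inequality, $\mathbb E_D[1-f_i\mid K]\le C\Delta/t$. Since $t/\Delta$ is large, both $f_1$ and $f_2$ are at least $0.9$ on half of the mass of $K$. There $f\ge0.6$, while the clean label is $-1$. By (T1) and (T2),

$$P\big(x\in K,\ yf(x)\le-\tfrac12\big)\ge ct^2/a_*-\tau. \tag{16}$$

*Case 1: $\mathrm{dep}(\alpha)\le2\theta_*$.* Then $a_*\le3\theta_*\le6t$. The left side of (16) is at most $4S(f)$, so $\theta_*\le C\Delta$.

*Case 2: $\mathrm{dep}(\alpha)>2\theta_*$.* Then $a_*$ is within a constant factor of $a$. Also $\theta_*<\pi/4$, so $\bar w$ is a positive multiple of $u_\alpha$ and lies in the relative interior of the cone. It follows that $\Pi v=0$.

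On $K$, therefore, $\min_i|w_i\cdot x|$ has order $t$ and $\|\Pi x\|$ has order $t/a_*$. For large $C_2$ we get $a/C_2\le\vartheta(x)\le C_2a$ on $K$. So the left side of (16) is at most $p_a$, and

$$\theta_*\le C\sqrt{a(p_a+\tau)}\le C_3\sqrt{ap_a}+C\Delta .$$

This proves (15). □

### A.6 Proof of Lemma 11

We construct a test function $\chi$ whose correlation with each answer of local search accounts for that answer's credit. Inner products are in $L^2(D)$.

Let $\Lambda$ be the piecewise linear trapezoid that equals $1$ on $[1,2]$ and vanishes outside $[\frac12,4]$. Put

$$\Theta(\alpha)=\sum_{a\ge C_4\Delta}\theta_a\,\Lambda(\mathrm{dep}(\alpha)/a).$$

Then $\Theta(0)=\Theta(\varphi)=0$, and every query $(u_\alpha,\theta)$ has $\Theta(\alpha)\ge\theta-C_5\Delta$. The supports of the summands have bounded overlap, so (4) gives

$$\int\Theta'^2\le C\sum_a\frac{\theta_a^2}a\le C\Delta,\qquad\|\Theta'\|_\infty\le C\max_{a\ge C_4\Delta}\frac{\theta_a}a\le\frac C{\sqrt{C_4}} .$$

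These constants $C$ do not depend on $C_4$ or $C_5$.

For almost every $x$ in the wedge $W=\{h_{w_1}\ne h_{w_2}\}$, there is a unique $\alpha(x)\in(0,\varphi)$ with $u_{\alpha(x)}\cdot x=0$. We have $h_{u_\alpha}(x)=h_{w_1}(x)$ for $\alpha<\alpha(x)$, and $h_{u_\alpha}(x)=-h_{w_1}(x)$ for $\alpha>\alpha(x)$. By Lemma 14 in polar coordinates, the image of $D|_W$ under $\alpha(\cdot)$ has a density $\varpi$ with $c\le\varpi\le C$. Define

$$\chi(x)=-\tfrac12\,1_W(x)\,h_{w_1}(x)\,\frac{\Theta'(\alpha(x))}{\varpi(\alpha(x))} .$$

Then $\|\chi\|_D^2\le C\Delta$, $\|\chi\|_\infty\le C/\sqrt{C_4}$, and

$$\langle\chi,h_{u_\alpha}\rangle=\tfrac12\int_0^\alpha\Theta'-\tfrac12\int_\alpha^\varphi\Theta'=\Theta(\alpha).$$

An answer $\phi$ to the query $(u_\alpha,\theta)$ is $4\theta$-close to $u_\alpha$. By Lemma 16, for large $C_4$,

$$\langle\chi,\phi\rangle\ge\Theta(\alpha)-C\theta/\sqrt{C_4}\ge\theta/2-C_5\Delta .$$

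By (6) and (14), $\|1_Wf\|_D^2\le C\Delta$. Hence $|\langle\chi,f\rangle|\le C\Delta$.

The pair $(f',b)$ is a convex combination of $(f,0)$ and pairs $(\phi,\gamma\theta)$. Therefore

$$\frac b{2\gamma}-C\Delta\le\langle\chi,f'\rangle\le C\Delta+\|\chi\|_D\|f-f'\|_D\le C\big(\Delta+\|f-f'\|_P^2\big),$$

where the last step uses (6). □

### A.7 Proof of Theorem 4

We construct one corrupted distribution with three explanations. A hypothesis that is optimal for all three must depend on a hidden direction.

Let $B=\eta/(1-\eta)<1$, and let $G$ be the standard Gaussian measure. Write $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$. Choose $b$ so that the slab $W=\{|s|<b\}$ has $G(W)=B$. Inner products are in $L^2(G)$, and $\kappa>0$ is a small constant.

For a unit vector $v\in\mathbb R^{d-1}$, put $z=v\cdot x'$, $f_v=\operatorname{sign}(s+z/m)$ and $\bar f(s)=\mathbb E_zf_v$.

*A hidden perturbation.* Fix a nonzero smooth function $\psi\ge0$ supported in $(-\frac14,\frac14)$. For $0\le k\le2m+1$, let

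$$z_k=\frac{k-m-\frac12}m,\qquad c_k=(-1)^{k-m-1}\binom{2m+1}k\Big/\binom{2m+1}m .$$

Define

$$\alpha_v(x)=\kappa m^{-4}\,\psi(m^2s)\,e^{z^2/2}\sum_kc_k\,\psi(m(z-z_k)).$$

The $c_k$ are the coefficients of a finite difference of order $2m+1$. So for each $s$, the function $\alpha_v$ is orthogonal to all polynomials in $z$ of degree at most $2m$.

On the support of $\alpha_v$ we have $f_v=\operatorname{sign}z$. Also $\sum_kc_k\operatorname{sign}z_k=\frac{2m+2}{2m+1}$. Hence

$$\Lambda:=\langle\alpha_v,f_v\rangle=\Theta(\kappa m^{-7}).$$

We choose the constant in the definition of $m$ so that $\epsilon\le\kappa^4\Lambda^3$.

*A visible perturbation.* Put $\beta=\kappa^3\Lambda^2$ and $\alpha_0=-\beta\bar f(s)\chi(s)$. Here $\chi$ is a smooth even cutoff with values in $[0,1]$. It equals $1$ for $|s|\le b-\kappa\Lambda$, vanishes outside $W$, and has $j$th derivative $O((\kappa\Lambda)^{-j})$ for $j\le2$.

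The functions $\alpha_0$, $\alpha_v$ and $\alpha_vf_v$ are smooth and have size $O(m^{-4})$. Their first two derivatives are $O(\kappa)$. The sum $\alpha=\alpha_0+\alpha_v$ has mean zero and is supported in $W$.

*Three explanations.* Let $P_v$ give label $y$ the density $(1-\eta)(1+y\alpha)$ on $W$ and $(1-\eta)1_{y=\operatorname{sign}s}$ outside $W$, both relative to $G$. Its mass is $(1-\eta)(1+B)=1$. Define $P_0$ in the same way, with $\alpha_0$ in place of $\alpha$.

The distribution $P_v$ dominates $1-\eta$ times each of the following clean distributions:

- the marginal $(1+\alpha)G$, with target $\operatorname{sign}(s+b)$;
- the marginal $(1-\alpha)G$, with target $\operatorname{sign}(s-b)$;
- the marginal $\tilde D/|\tilde D|$, with target $f_v$, where $\tilde D=(1-\beta+\alpha_vf_v)\,1_{|z|\le bm}\,G$.

For the third, note that $f_v=\operatorname{sign}s$ outside $W$ when $|z|<bm$. Also $1\le|\tilde D|\le1+\Lambda$, because the Gaussian tail beyond $bm$ is $o(\Lambda)$. For small $\kappa$ and large $m$, all three marginals are log-concave and nearly isotropic.

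*A good hypothesis depends on $v$.* Suppose that $h$ has error at most $B/2+\epsilon$ in all three cases, and that

$$|\langle h,\alpha_v\rangle|\le\epsilon,\qquad|\langle h,1_W(f_v-\bar f)\rangle|\le\epsilon. \tag{17}$$

The first two errors sum to at least $B-\langle h,\alpha\rangle$. Hence $\beta\langle h,\bar f\chi\rangle\le3\epsilon\le3\kappa\beta\Lambda$, and so $\langle h,1_Wf_v\rangle\le C\kappa\Lambda$. The third error then gives

$$(1+\Lambda)(B+2\epsilon)\ge\int_W(1-hf_v)\,d\tilde D\ge B+\Lambda-\langle h,1_Wf_v\rangle-\langle h,\alpha_v\rangle-2\beta-o(\Lambda).$$

It follows that $(1-B)\Lambda\le C\kappa\Lambda$, which is false for small $\kappa$. So a hypothesis satisfying (17) fails in one of the three cases.

*Queries do not reveal $v$.* Random sampling gives $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Let $v$ range over them.

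Suppose $F_v=F(s,v\cdot x')$ has norm at most $2$ and, for each $s$, is orthogonal to all polynomials in $z$ of degree below $k$. The Hermite expansion gives $|\langle F_v,F_{v'}\rangle|\le4d^{-k/4}$ for $v\ne v'$.

If $\|q\|_G\le2$ and $N$ of the vectors have $|\langle q,F_v\rangle|>t$, then Cauchy–Schwarz gives $N^2t^2\le16N+16N^2d^{-k/4}$. Hence

$$N\le32/t^2\qquad\text{whenever }t^2\ge32d^{-k/4}. \tag{18}$$

Consider an algorithm that makes at most $d^m$ queries, each of tolerance at least $d^{-m/5}$. The oracle for $P_v$ answers according to $P_0$ whenever that answer is valid, and truthfully otherwise.

Fix the algorithm's random bits and run it on $P_0$. A query $q$ has expectations under $P_v$ and $P_0$ that differ by $(1-\eta)\langle q(\cdot,1)-q(\cdot,-1),\alpha_v\rangle$. By (18) with $k=2m+1$, the entire run is unchanged for all but $32d^{2m}$ vectors $v$. By (18) with $k=1$ and $t=\epsilon$, its output satisfies (17) for all but $64/\epsilon^2$ vectors.

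Since $d\ge\epsilon^{-10}$, these exceptions make up less than $1\%$ of the vectors. So for some $v$, the algorithm succeeds in all three cases at once with probability at most $1/100$. But the three cases share one oracle, and success probability $3/4$ in each would make this probability at least $1/4$. □

## B USEFUL LEMMAS

**Lemma 14** (Lovász and Vempala, 2007; Klivans et al., 2009b). *Every marginal of $D$ of dimension at most four has density at most $Ce^{-c\|x\|}$ everywhere, and at least $c$ on the ball of radius $c$ about the origin.*

The cited statements concern isotropic distributions, with the lower bound holding on the ball of radius $1/9$. An affine change of variables gives the nearly isotropic case.

**Lemma 15** (KLS theorem; Theorem 1.1 of Bizeul et al., 2026). *For every log-concave probability measure $\nu$ and every locally Lipschitz $F\in L^2(\nu)$,*

$$\mathrm{Var}_\nu F\le C\,\|\mathrm{Cov}(\nu)\|_{\rm op}\ \mathbb E_\nu\|\nabla F\|^2 .$$

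*Consequently, if $F$ is $1/\varsigma$-Lipschitz and $a<a'$, then*

$$D(a<F<a')\ge c\,\varsigma\,(a'-a)\min\{D(F\le a),\,D(F\ge a')\}.$$

For the consequence, recall that the Poincaré and Cheeger inequalities are equivalent for log-concave measures (Milman, 2009). Apply $\mathbb E_D|F-\mathrm{median}(F)|\le C\,\mathbb E_D\|\nabla F\|$ to $F$ clipped to $[a,a']$.

**Lemma 16.** *Let $\ell,\ell'$ be affine functions with unit normals $u,u'$. Let the norm of an affine function be the Euclidean norm of its $d+1$ coefficients. Then*

$$D(\operatorname{sign}\ell\ne\operatorname{sign}\ell')\le C\|\ell-\ell'\|,\qquad D(|\ell|\le\varsigma,\ |\ell'|\le\varsigma)\le\frac{C\varsigma^2}{\min_\pm\|\ell\pm\ell'\|} .$$

*In particular, a soft halfspace $\phi$ that is $t$-close to $w$ has $\mathbb E_D|\phi-h_w|\le Ct$.*

*Proof.* Work in a plane containing $u$ and $u'$, and put $\alpha=\|\ell-\ell'\|$.

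For the first bound we may assume $\alpha\le1/2$. Move $\ell$ linearly to $\ell'$ in unit time. Its zero line moves at speed at most $2\alpha(1+\|x\|)$ at the point $x$. The integral of $(1+\|x\|)e^{-c\|x\|}$ over any line is bounded, so the mass swept is at most $C\alpha$.

For the second, replace $\ell'$ by $-\ell'$ if necessary so that $u\cdot u'\ge0$. If $\alpha\le8\varsigma$, use $D(|\ell|\le\varsigma)\le C\varsigma$. Otherwise put $a=\|u-u'\|$. The event is empty if $a=0$, and is a parallelogram of area at most $C\varsigma^2/a$ if $a>0$. This suffices when $a\ge\alpha/2$.

When $a<\alpha/2$, we have $|\ell(0)-\ell'(0)|\ge\alpha/2$, so $\|x\|\ge\alpha/(4a)$ on the event. Its measure is then at most $C\varsigma^2a^{-1}e^{-c\alpha/a}\le C\varsigma^2/\alpha$. □

The last lemma is a crude form of the SIFT procedure of Diakonikolas et al. (2021a). We include its proof because our feature vectors depend on the data, so we need a deterministic statement.

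**Lemma 17.** *Suppose we are given $N$ vectors, of which an unknown subset $J$ with $|J|\ge\alpha N$ has covariance at most $\varsigma^2I$. Given $\alpha$ and $\varsigma$, one can compute in polynomial time at most $N$ vectors, one of which is within $C\varsigma/\alpha$ of the mean of $J$.*

*Proof.* Scale so that $\varsigma=1$, and put $k=\lceil8/\alpha^2\rceil$. Start with weights $1/N$. Let $\mu$ and $\Sigma$ be the current weighted mean and covariance.

We maintain that $J$ has lost weight at most $\alpha/2$. Its weighted covariance is then at most $2I$. Its weighted mean $\mu_J$ is within $\sqrt2$ of its original mean, and $(\mu_J-\mu)(\mu_J-\mu)^\top\preceq(2/\alpha)\Sigma$.

While the $k$th eigenvalue of $\Sigma$ exceeds $8/\alpha$, score each surviving vector by its squared Mahalanobis distance from $\mu$ within the top $k$-dimensional eigenspace. The weighted average score is $k$ overall, and at most $k\alpha/4+2/\alpha\le k\alpha/2$ on $J$.

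Multiply each weight by one minus the ratio of its score to the largest score. At most an $\alpha/2$ fraction of the removed weight comes from $J$, so the invariant is preserved. Each round removes at least one vector entirely.

At the end, for each input vector, output the point that agrees with it on the top eigenspace and with $\mu$ on the orthogonal complement. For some member of $J$, the error on the top eigenspace is at most $\sqrt k$. The error on the complement is at most $4/\alpha+\sqrt2$. If the dimension is below $k$, the input vectors themselves suffice. □

## C HYPER-PARAMETER SETTING FOR ALGORITHM 1

The constant $A$ is absolute and is fixed in Appendix A.3. Given $\rho$, the other parameters are chosen in this order.

1. Choose $C_1$ by Lemma 9, and then $C_2$ and $C_3$ as in Appendix A.5.
2. Choose $C_4$ as in Appendix A.6, then $C_5\ge1$ as in Appendix A.5, and then $C_6\ge1$ by Lemma 11.
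3. Set $\gamma=1/(1000C_6)$, and take $\theta_0$ from Theorem 6 for this accuracy.
4. Choose $\Delta_0\le\rho/4$ so small that Lemma 9 applies and every query radius is at most $\theta_0$.
5. Let $m$ be large enough for Theorem 6 at both accuracies $\gamma$ and $\Delta_0/4$.
6. Set $\tau=(\epsilon/d)^{C}$, with $C$ large enough for both uses of Theorem 6 and for $\tau\le\min(\epsilon^2,\rho)/100$.
7. Take the sample size from Lemma 8.

Everything in items 1–5 depends only on $\rho$. Hence so does the exponent in Theorem 3.
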